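# A nearly optimal stochastic first-order method for average-reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many policy evaluations are needed to solve a mixing average-reward Markov decision process (AMDP). Let $\tau$ be the mixing time and $\omega\ge0$ the strong convexity modulus of the regularizer, and let the critic have bias $\varsigma$ and mean squared error $\sigma^2$. We give a look-ahead variant of stochastic policy mirror descent that reaches error $O(\epsilon+\varsigma^2/(\varsigma+\omega))$ with
$$\widetilde O\Big(\tau+\frac{\sigma^2}{\epsilon(\epsilon+\omega)}\Big)$$
calls to the critic. Earlier guarantees either stay sublinear for an exact critic, or depend on ratios or lower bounds of stationary probabilities, which the mixing time does not control. We prove lower bounds, valid for all methods, that match both terms and the error floor. As applications, we improve the sample complexity of regularized AMDPs under generative and Markovian sampling.

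## 1 Introduction

An actor-critic method for an AMDP alternates between two steps. The critic estimates the differential Q-function of a policy, and the actor uses the estimate to choose the next policy. The Q-function plays the role of a gradient, so the actor is a stochastic first-order method. In smooth convex optimization, the optimal complexity of such a method is a deterministic term plus a term that depends only on the noise (Lan, 2012). This paper establishes the corresponding result for AMDPs.

Our starting point is the work of Li, Wu and Lan (2022), henceforth LWL. They proved three convergence theorems for stochastic policy mirror descent (SPMD) and derived their sample complexities from them. The first two depend on the second moment $\kappa^2$ of the whole estimate. This can be of order $\tau^2$ for an exact critic, so the rates stay sublinear without noise. The third separates a linear rate from a noise term. However, it needs $\omega>0$ and ergodicity, and both terms pay the factor $1/(1-\Gamma)\ge|\mathcal S|$, where $1-\Gamma$ bounds all stationary probabilities from below.

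Later work obtained linear rates without regularization, governed by distribution mismatch coefficients (Lee and Ryu, 2026; Arda and Eryilmaz, 2026). The sharpest such result that we know, due to Arda and Eryilmaz, has rate $1-1/\bar\chi$. Here $\bar\chi$ bounds the ratio between the stationary distributions of the optimal policy and of the iterates. This coefficient also multiplies the critic's error. The table compares the results, omitting constants and logarithms.

| Result | Conditions | Critic calls | Error floor |
|---|---|---|---|
| LWL, Theorem 1 | $\omega=0$ | $\kappa^2/\epsilon^2$ | $\varsigma$ |
| LWL, Theorem 2 | $\omega>0$, $L$-Lipschitz regularizer | $(\kappa^2+L^2)/(\omega\epsilon)$ | $\varsigma$ |
| LWL, Theorem 3 (error $\omega\cdot$KL) | $\omega>0$, ergodic | $(1+\sigma^2/(\omega\epsilon))/(1-\Gamma)$ | $\varsigma$ |
| Arda and Eryilmaz | $\omega=0$, ergodic, error surely $\le\varsigma$ | $\bar\chi$ | $\bar\chi\varsigma$ |
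| **Theorem 1 below** | $\omega\ge0$, mixing | $\tau+\sigma^2/(\epsilon(\epsilon+\omega))$ | $\varsigma^2/(\varsigma+\omega)$ |

A separate line of work settles the unregularized tabular problem under a generative model, by model-based (Wang, Blanchet and Glynn, 2024) and model-free (Zurek and Chen, 2026) methods. Those methods work with transition samples directly and do not address an actor that sees only a critic.

### 1.1 Main contributions

- **Look-ahead SPMD (Actor).** Theorem 1 gives the last row of the table with high probability. It uses only the mixing and critic assumptions of LWL. With an exact critic, it needs $O(\tau\log(e|\mathcal A|)\log(2\tau)\log(1/\epsilon))$ calls, whatever the number of states.
- **Lower bounds.** Theorem 2 shows that the noise term and the error floor cannot be improved. Neither can the term $\tau$, provided $\omega\le 1/(32\log\tau)$. The iteration lower bounds of Johnson, Pike-Burke and Rebeschini (2023) and of Arda and Eryilmaz concern mirror descent updates, whereas ours allow arbitrary queries.
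- **Sample complexity.** For regularized AMDPs with a generative model, we reduce the leading term of LWL from $|\mathcal S||\mathcal A|\tau^3/(\omega\epsilon)$ to $|\mathcal S||\mathcal A|\tau^2/(\omega\epsilon)$ and drop their Lipschitz condition. Under Markovian noise, we remove the factor $1/(1-\Gamma)$ and make the dependence on the approximation error quadratic.

Several ingredients have precedents. Averaging past Q-functions underlies Politex (Abbasi-Yadkori et al., 2019), and Hao et al. (2021) added a prediction of the next Q-function. Computing an implicit step by a contraction is the idea of mirror-prox (Nemirovski, 2004). Our seminorm uses the total variance argument of Azar, Munos and Kappen (2013), and its role resembles that of the BMO norm in Tevzadze (2008).

The new ingredients are a local Lipschitz bound in this seminorm, a clipping rule that preserves the contraction under noise, and a switching rule that controls the Bellman residual from both sides.

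### 1.2 Notation

We write $\mathrm{sp}(x)=\max_i x_i-\min_i x_i$. For a table $f\in\mathbb R^{\mathcal S\times\mathcal A}$ or a policy $\pi$, the rows at state $s$ are $f_s$ and $\pi_s$, and $\langle f,\pi\rangle$ is the vector with entries $\langle f_s,\pi_s\rangle$. The mean of $g$ under $\nu$ is $\nu(g)$.

For distributions $q,q'$, let $H(q,q')=\|\sqrt q-\sqrt{q'}\|_2$. We use the standard inequalities
$$\mathrm{TV}\le H,\qquad H^2\le\min\{2\mathrm{TV},\mathrm{KL}\},\qquad 2\mathrm{TV}^2\le\mathrm{KL},\qquad |\langle x,q-q'\rangle|\le\mathrm{sp}(x)\,\mathrm{TV}(q,q').$$
Finally, $\ell=1+\log|\mathcal A|$ and $\psi(q)=\mathrm{KL}(q\|\text{uniform})\in[0,\ell]$.

## 2 Background and problem setting

### 2.1 Average-reward Markov decision processes

The state and action spaces $\mathcal S,\mathcal A$ are finite, $\mathsf P$ is the transition kernel, and the costs $c(s,a)$ lie in $[0,1]$. A policy chooses $\pi_s\in\mathcal C_s$, where $\mathcal C_s$ is the simplex or a nonempty compact convex subset of it. The known regularizer $h_s:\mathcal C_s\to[0,1]$ is continuous, and $h_s-\omega\psi$ is convex. Let $P_\pi$ be the state transition matrix of $\pi$, and put $h^\pi(s)=h_s(\pi_s)$.

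**Assumption 1.** There is an integer $\tau$ such that every policy has a stationary distribution $\nu^\pi$ with $\|P_\pi^\tau(s,\cdot)-\nu^\pi\|_1\le\frac12$ for all $s$.

This is Assumption 1 of LWL, and it allows transient states. It implies
$$\mathrm{sp}(P_\pi^\tau W)\le\tfrac12\mathrm{sp}(W)\qquad\text{for all }W\in\mathbb R^{\mathcal S}.\tag{1}$$

Define $T_\pi W=\langle c+\mathsf PW,\pi\rangle+h^\pi$ and $TW=\min_\pi T_\pi W$. The average cost is $\rho(\pi)=\nu^\pi(\langle c,\pi\rangle+h^\pi)$. The differential value function solves $T_\pi V^\pi=V^\pi+\rho(\pi)\mathbf 1$, and we put $Q^\pi=c+\mathsf PV^\pi$.

By (1), $V^\pi$ is continuous in $\pi$ modulo constants. Kakutani's theorem therefore gives a policy $\pi^*$ that is greedy for its own value function $V^*$. Thus $TV^*=V^*+\rho^*\mathbf 1$, and $\pi^*$ is optimal. Write $\nu^*=\nu^{\pi^*}$ and
$$D(\pi)=\sum_s\nu^*(s)\,\mathrm{KL}(\pi_s^*\|\pi_s).$$

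**Lemma 1.**

(a) $\mathrm{sp}(W)\le2\tau\,\mathrm{sp}(W-P_\pi W)$ for all $W$ and $\pi$.

(b) $\mathrm{sp}(U-V^*)\le2\tau\,\mathrm{sp}(TU-U)$ for all $U$.

(c) If $L-\alpha\psi$ is convex on $\mathcal C_s$ and $p$ minimizes $L$, then $L(q)-L(p)\ge\alpha\,\mathrm{KL}(q\|p)$ for all $q\in\mathcal C_s$.

*Proof.* Part (a) follows from (1) and $W-P_\pi^\tau W=\sum_{t<\tau}P_\pi^t(W-P_\pi W)$.

For (b), let $\pi'$ be greedy for $U$. Then $P_{\pi'}(U-V^*)\le TU-TV^*\le P_{\pi^*}(U-V^*)$. Hence $TU-TV^*=P_\pi(U-V^*)$ for a statewise mixture $\pi$ of the two policies, and (a) applies.

For (c), put $q_t=(1-t)p+tq$. Convexity gives $0\le L(q_t)-L(p)\le t[L(q)-L(p)]-\alpha t\,\mathrm{KL}(q\|q_t)$. Divide by $t$ and let $t\downarrow0$. ∎

### 2.2 Observation model

The actor submits a policy $\pi$, and the critic returns a random table $\mathcal Q$.

**Assumption 2.** For every call and every state $s$, conditionally on the past,
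$$\mathrm{sp}(\mathbb E\mathcal Q_s-Q_s^\pi)\le\varsigma,\qquad \mathbb E\,\mathrm{sp}(\mathcal Q_s-Q_s^\pi)^2\le\sigma^2 .$$

Assumption 3 of LWL imposes these bounds on the span of the whole table, so it implies ours. Adding a constant to a row changes nothing below. In particular, it does not matter whether $h^\pi$ is included in the Q-function. The actor knows $\tau,\sigma,\varsigma$ and $\omega$.

## 3 Actor: Look-ahead stochastic policy mirror descent

Linear convergence for discounted MDPs usually rests on the fact that an improving step lowers the value at every state. Average-reward problems lack this potential.

For example, take states $0,1,2$ on a circle. Action $+$ costs $0$, action $-$ costs $1$, and each moves one step in its direction with probability $\frac12$. Then $\tau\le2$. The policy $(+,-,+)$ has values $(0,1,-1)$, and its rotation $(-,+,+)$ is greedy for these values. Greedy steps can thus cycle at average cost $\frac12$, although $\rho^*=0$. We will instead control the Bellman residual of an average of past value functions.

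### 3.1 The method

Fix $\epsilon\in(0,\frac14]$ and $\theta\in(0,1)$. Let $c_0=10^{-5}$, let $C_0$ be a sufficiently large absolute constant, and set
$$\xi=\sqrt{\epsilon(\epsilon+\omega)},\qquad \iota=C_0\log\Big(\frac{|\mathcal S||\mathcal A|\tau}{\theta}\Big(2+\frac\sigma\xi\Big)\log\frac1\epsilon\Big),$$
$$\eta=\frac{c_0}{\tau\ell+\iota^3\sigma^2/\xi^2},\qquad J=\lceil\log_2(2\tau)\rceil,\qquad \Lambda=\frac{\xi}{4\eta\iota}.$$
Note that $\ell,J\le\iota$. Define
$$\epsilon_k=(1-\eta/2)^k,\quad \xi_k=\sqrt{\epsilon_k(\epsilon_k+\omega)},\quad \beta_k=\epsilon_k/\ell,\quad \alpha_k=\beta_k+\omega,\quad w_{jk}=\eta(1-\eta)^{k-1-j}.$$
Let $K$ be the largest integer with $\epsilon_K\ge\epsilon$. For $k\le K$ we have $\xi_k\ge\max\{\xi,\epsilon_k\}$ and
$$1/\alpha_k\le\ell\epsilon_k/\xi_k^2.\tag{2}$$

The method uses two subroutines.

- $\mathrm{Robust}(\pi)$ calls the critic $\lceil8\iota\rceil$ times, or once if $\sigma=0$. At each state, it selects a row that is within span distance $4\sigma$ of more than half of the returned rows, or any returned row if there is none. This is the device of Nemirovski and Yudin (1983).
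- $\mathrm{Clip}(x;t,q)$ returns $x\in\mathbb R^{\mathcal A}$ if $\mathrm{sp}(x)\le t$. Otherwise it clips the entries of $x$ to $[b,b+t]$. The endpoint $b\in[\min x,\max x-t]$ is chosen to minimize the $q$-weighted squared displacement.

> **Algorithm 1 (Look-ahead SPMD).** Set $Z_0=0\in\mathbb R^{\mathcal S\times\mathcal A}$ and $u_0=0\in\mathbb R^{\mathcal S}$. For each $k$, write
> $$L_{k,s}(q)=\langle Z_{k,s},q\rangle+h_s(q)+\beta_k\psi(q),\quad p_{k,s}=\arg\min L_{k,s},\quad r_k(s)=u_k(s)-\min L_{k,s}.$$
> For $k=0,\dots,K-1$:
>
> 1. **Switching.** Call $s$ *active* if $r_k(s)>-3\xi_k$.
> 2. **Look-ahead.** Set $Y^0=Z_k$. For $j=0,\dots,J$, let $\pi^j_s$ minimize $L_{k,s}+\eta\langle Y_s^j-Z_{k,s},\cdot\rangle$ at active states, and let $\pi_s^j=p_{k,s}$ elsewhere. Compute $\check Q^j=\mathrm{Robust}(\pi^j)$ and
> $$Y_s^{j+1}=\check Q_s^j+\mathrm{Clip}\big(Y_s^j-\check Q_s^j;\ (12j+6)\sigma,\ p_{k,s}\big).$$
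> 3. **Critic step.** Put $\pi_k=\pi^J$ and obtain one more answer $\mathcal Q$ for it. Let $\widehat Q_{k,s}=\mathcal Q_s$ if $\mathrm{sp}(\mathcal Q_s-\check Q_s^J)\le\Lambda$, and $\widehat Q_{k,s}=\check Q_s^J$ otherwise.
> 4. **Actor step.** Set $Z_{k+1}=(1-\eta)Z_k+\eta\widehat Q_k$ and $u_{k+1}=(1-\eta)u_k+\eta(\langle\widehat Q_k,\pi_k\rangle+h^{\pi_k})$.
>
> **Output** $p_K$ and $\widehat\pi=\pi_{\hat k}$, where $\mathbb P(\hat k=k)\propto w_{kK}$.

The sequence $p_k$ is a dual averaging form of SPMD, and $r_k(s)$ is the observed regret at $s$. Looking ahead tends to lower this regret, while an ordinary step tends to raise it. Step 1 keeps it near zero.

Each operation at $s$ uses only row $s$ of the critic's answers. With function approximation, one can therefore store the critic's parameter vectors and compute the policy only at visited states.

### 3.2 A local Lipschitz bound

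Fix a policy $p$. For $g\in\mathbb R^{\mathcal S}$, define the monotone norms
$$\mathcal N(g)=\max_s\sum_{t<\tau}(P_p^t|g|)(s),\qquad \mathcal N_2(g)=\mathcal N(g^2)^{1/2}.$$
They satisfy $\|g\|_\infty\le\mathcal N(g)\le\tau\|g\|_\infty$ and $\mathcal N(gg')\le\mathcal N_2(g)\mathcal N_2(g')$.

For a table $f$, let $\mathrm{sd}(f)(s)$ be the standard deviation of $f_s$ under $p_s$. Put
$$\|f\|=\max\Big\{\max_s\mathrm{sp}(f_s),\ \mathcal N_2(\mathrm{sd}(f))\Big\},\qquad d(\pi,\pi')=\mathcal N_2\big(s\mapsto H(\pi_s,\pi'_s)\big).$$

**Lemma 2.** If $W-P_pW-g$ is a constant vector, then $\|\mathsf PW\|\le4\mathcal N(g)$.

*Proof.* Write $P=P_p$ and $n=\mathcal N(g)$. The constant equals $-\nu^p(g)$, and $\tau|\nu^p(g)|\le n$. Hence $\mathcal N(W-PW)\le2n$.

By (1), $\mathrm{sp}(W)\le2\,\mathrm{sp}(\sum_{t<\tau}P^tg)\le4n$. This bounds the row spans of $\mathsf PW$. Shift $W$ so that $\|W\|_\infty\le2n$. The law of total variance gives
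$$\mathrm{sd}(\mathsf PW)^2\le PW^2-(PW)^2\le PW^2-W^2+4n|W-PW|.$$
After applying $\sum_{t<\tau}P^t$, the first two terms telescope. The result is at most $4n^2+8n^2\le16n^2$. ∎

**Lemma 3.** Let $L_s(q)=\langle Z_s,q\rangle+h_s(q)+\beta\psi(q)$ with $\beta>0$, and put $\alpha=\beta+\omega$. Let $\pi^f_s$ minimize $L_s+\langle f_s,\cdot\rangle$, and take for $p$ the policy obtained from $f=0$. If $\|f\|,\|f'\|\le\alpha/25$, then $\pi=\pi^f$ and $\pi'=\pi^{f'}$ satisfy
$$d(\pi,\pi')\le\frac{3}{2\alpha}\|f-f'\|,\tag{3}$$
$$\|Q^{\pi'}-Q^\pi\|\le\frac{60}{\alpha}\Big(\|Q^\pi-Z\|+\|f\|+\|f'\|+\sqrt\tau\beta\ell\Big)\|f-f'\|.\tag{4}$$

*Proof.* Let $g$ be any table. Center its rows under $p$, factor $\pi-\pi'=(\sqrt\pi-\sqrt{\pi'})(\sqrt\pi+\sqrt{\pi'})$, and apply Cauchy–Schwarz. At each state,
$$|\langle g,\pi-\pi'\rangle|\le H(\pi,\pi')\big[2\,\mathrm{sd}(g)+\mathrm{sp}(g)\big(H(\pi,p)+H(\pi',p)\big)\big].$$
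Consequently,
$$\mathcal N(\langle g,\pi-\pi'\rangle)\le\|g\|\,d(\pi,\pi')\,\big[2+d(\pi,p)+d(\pi',p)\big].\tag{5}$$

Two applications of Lemma 1(c) give $2\alpha H(\pi,\pi')^2\le\langle f'-f,\pi-\pi'\rangle$ at each state. By (5),
$$2\alpha\,d(\pi,\pi')\le\|f-f'\|\,\big[2+d(\pi,p)+d(\pi',p)\big].$$
The case $f'=0$ gives $d(\pi,p)\le2/49<1/24$, and likewise for $\pi'$. The bracket is thus at most $3$, which proves (3).

Let $W=V^{\pi'}-V^\pi$, so that $Q^{\pi'}-Q^\pi=\mathsf PW$. Subtracting the two Bellman equations shows that, up to a constant vector,
$$W-P_pW=\langle Q^\pi-Z,\pi'-\pi\rangle+[L(\pi')-L(\pi)]-\beta[\psi(\pi')-\psi(\pi)]+\langle\mathsf PW,\pi'-p\rangle.$$
We bound the $\mathcal N$-norm of each term.

- The first is at most $3\|Q^\pi-Z\|\,d(\pi,\pi')$, by (5).
- By optimality, $L(\pi')-L(\pi)$ lies between $\langle f,\pi-\pi'\rangle$ and $\langle f',\pi-\pi'\rangle$. So the second is at most $3(\|f\|+\|f'\|)\,d(\pi,\pi')$.
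- For $x\ge0$ with $\|x\|_2\le1$, splitting at $x_a=1/|\mathcal A|$ gives $\sum_ax_a^2\log^2x_a^2\le4\log^2|\mathcal A|+9/4$. The gradient of $\sum_ax_a^2\log x_a^2$ therefore has norm at most $5\ell$ on this set. Thus $\psi$ is $5\ell$-Lipschitz in $H$, and the third term is at most $5\sqrt\tau\beta\ell\,d(\pi,\pi')$.
- The fourth is at most $3\|\mathsf PW\|\,d(\pi',p)\le\|\mathsf PW\|/8$.

Apply Lemma 2, move the fourth term to the left, and use (3). This gives (4). ∎

### 3.3 Controlling the noise

Noise of size $\sigma$ can have seminorm of order $\sqrt\tau\sigma$, and an unprotected inner loop would amplify it. Clipping prevents this.

**Lemma 4.** Suppose $\mathrm{sp}(x+g)\le t$, and let $m=\mathrm{Clip}(x;t,q)-x$. Then $\mathrm{sp}(m)\le\mathrm{sp}(g)$ and $\mathrm{Var}_q(m)\le\mathrm{Var}_q(g)$.

*Proof.* We may assume $\mathrm{sp}(x)>t$. Then $\mathrm{sp}(m)=\mathrm{sp}(x)-t\le\mathrm{sp}(g)$.

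Center $g$ under $q$. The entries of $x+g$ lie in an interval $[b',b'+t]$, and clipping to this interval moves $x_a$ by at most $|g_a|$. Sliding $b'$ into $[\min x,\max x-t]$ increases no displacement. Hence $\sum_aq_am_a^2\le\sum_aq_ag_a^2$. ∎

Call a positive sequence $(y_k)$ *slow* if $y_{k+1}\ge(1-\eta/2)y_k$. The sequences $\epsilon_k$ and $\xi_k$ are slow. By induction on $k$, every slow sequence satisfies
$$\sum_{j<k}w_{jk}y_j\le2y_k,\qquad w_{jk}y_j\le1.01\,\eta\,y_k.\tag{6}$$
Define
$$\delta_k=\widehat Q_k-Q^{\pi_k},\qquad \lambda_k=\epsilon_k/\xi_k,\qquad z_k=\sum_s\nu^*(s)\,\mathrm{TV}(\pi_{k,s},\pi_s^*).$$

**Lemma 5.** Suppose $\varsigma\le\xi$. With probability at least $1-\theta$, every row returned by Robust has span error at most $6\sigma$, every $\delta_{j,s}$ has span at most $\xi/(2\eta)$, and for all $k\le K$, $s$ and $a$,
$$\Big|\sum_{j<k}w_{jk}\big(\langle\delta_{j,s},\pi_{j,s}\rangle-\delta_j(s,a)\big)\Big|\le8\xi,\tag{7}$$
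$$\sum_{j<k}w_{jk}\,\eta\,\mathrm{sp}(\delta_{j,s})^2/\alpha_j\le8\epsilon_k,\tag{8}$$
$$\Big|\sum_{j<k}w_{jk}\,\mathbb 1\{z_j\le6\lambda_j\}\,\nu^*(\langle\delta_j,\pi_j-\pi^*\rangle)\Big|\le48\epsilon_k.\tag{9}$$

*Proof.* The case $\sigma=0$ is immediate. Otherwise, each returned row has error at most $2\sigma$ with conditional probability at least $3/4$. By Azuma's inequality, more than half of the rows at a given state do so, except with probability $e^{-\iota}$. The selected row is then within $4\sigma$ of one of these, so its error is at most $6\sigma$.

Condition on the past before the call in Step 3 of round $j$. For this proof only, reset $\delta_{j,s}$ to zero if $\check Q_s^J$ has error above $6\sigma$. The definition of $\eta$ gives $\eta\sigma^2\le c_0\xi^2/\iota^3$ and $\eta\sigma\le c_0\xi/\iota$. Therefore
$$\mathrm{sp}(\mathbb E\delta_{j,s})\le\varsigma+\frac{49\sigma^2}{\Lambda}\le2\xi,\qquad \mathrm{sp}(\delta_{j,s})\le\Lambda+6\sigma\le\frac{\xi}{2\eta\iota},\qquad \mathbb E\,\mathrm{sp}(\delta_{j,s})^2\le37\sigma^2\le\frac{\xi^2}{\eta\iota^2}.$$

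Each of (7)–(9) concerns a sum $\sum_jw_{jk}X_j$ in which, conditionally,
$$|\mathbb EX_j|\le2y_j,\qquad |X_j|\le y_j/(\eta\iota),\qquad \mathbb EX_j^2\le y_j^2/(\eta\iota).$$
For (7), take $y_j=\xi$. For (8), take $y_j=\epsilon_j$ and use (2). For (9), take $y_j=6\epsilon_j\ge6\lambda_j\xi$ and use Minkowski's inequality.

Freedman's (1975) inequality bounds a martingale with increments at most $b$ and total conditional variance at most $v$ by $\sqrt{2v\iota}+2b\iota/3$, except with probability $2e^{-\iota}$. By (6), the conditional means contribute at most $4y_k$, and we may take $b=2.02y_k/\iota$ and $v=2.02y_k^2/\iota$. The sum is thus at most $8y_k$ in absolute value.

There are $O(KJ|\mathcal S||\mathcal A|)$ events and $K\le(2/\eta)\log(1/\epsilon)$. A union bound completes the proof when $C_0$ is large. ∎

### 3.4 Convergence for unregularized and regularized AMDPs

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\varsigma\le\xi=\sqrt{\epsilon(\epsilon+\omega)}$. Algorithm 1 makes
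$$O\Big(\Big(\tau\ell+\frac{\iota^3\sigma^2}{\epsilon(\epsilon+\omega)}\Big)\,\iota\,\log(2\tau)\log\frac1\epsilon\Big)$$
calls to the critic. With probability at least $1-\theta$,
$$\mathbb E_{\hat k}\big[\rho(\widehat\pi)-\rho^*\big]+\omega D(p_K)\le80\,\epsilon,\tag{10}$$
$$\rho(p_K)-\rho^*\le32\,\xi,\qquad \mathrm{sp}(V^{p_K}-V^*)\le126\,\tau\xi.\tag{11}$$
If $\sigma=0$, these bounds hold surely, and the number of calls is $O(\tau\ell\log(2\tau)\log(1/\epsilon))$.

*Proof.* The call counts follow from the bound on $K$. We work on the event of Lemma 5.

*Step 1: the observed regret measures a Bellman residual.* Starting from $U_0=0$, $\bar\rho_0=0$ and $M_0=c$, define
$$U_{k+1}=(1-\eta)U_k+\eta V^{\pi_k},\qquad \bar\rho_{k+1}=(1-\eta)\bar\rho_k+\eta\rho(\pi_k),$$
$$M_{k+1}(s,a)=(1-\eta)M_k(s,a)+\eta\big(\langle\delta_{k,s},\pi_{k,s}\rangle-\delta_k(s,a)\big).$$
By (7), $\|M_k\|_\infty\le9\xi_k$. The Bellman equations of the policies $\pi_k$ give, by induction,
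$$u_k(s)-Z_k(s,a)=U_k(s)+\bar\rho_k-(c+\mathsf PU_k)(s,a)+M_k(s,a).\tag{12}$$
For a policy $\pi$, put $G_k^\pi=U_k+\bar\rho_k\mathbf 1-T_\pi U_k$. Then $\nu^\pi(G_k^\pi)=\bar\rho_k-\rho(\pi)$, and (12) yields
$$G_k^\pi=r_k-[L_k(\pi)-\min L_k]+\beta_k\psi(\pi)-\langle M_k,\pi\rangle.\tag{13}$$

We prove by induction on $k$ that
$$-4\xi_k\le r_k\le8\epsilon_k.\tag{14}$$
This holds for $k=0$, since $-2\le r_0\le0$. Assume that it holds up to $k$. By (13),
$$G_k^\pi\le18\xi_k\ \text{ for all }\pi,\qquad G_k^{p_k}\ge-13\xi_k.\tag{15}$$

Use the seminorm of Section 3.2 with $p=p_k$. Up to a constant, $(I-P_{p_k})(V^{p_k}-U_k)=-G_k^{p_k}$. Hence (12) and Lemma 2 give
$$\|Q^{p_k}-Z_k\|\le4\tau\cdot18\xi_k+2\tau\cdot9\xi_k=90\tau\xi_k=:R_k.$$
By (2), we also have
$$\eta R_k/\alpha_k\le90c_0\lambda_k\le90c_0.\tag{16}$$

*Step 2: the inner loop contracts.* Write $Q^j=Q^{\pi^j}$ and $Q^{-1}=Z_k$. Every row of $Y^j-\check Q^j+(Q^j-Q^{j-1})$ has span at most $(12j+6)\sigma$. For $j=0$, this table is $Q^0-\check Q^0$. For $j\ge1$, it is
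$$(Y^j-\check Q^{j-1})+(\check Q^{j-1}-Q^{j-1})+(Q^j-\check Q^j).$$
Lemma 4 therefore gives $\|Y^{j+1}-Y^j\|\le\|Q^j-Q^{j-1}\|$.

We claim that $\|Q^j-Q^{j-1}\|\le2^{-j}R_k$. This holds for $j=0$ because $\pi^0=p_k$. If it holds up to $j$, then $Q^j$, $Y^j$ and $Y^{j+1}$ are within $2R_k$ of $Z_k$. Apply Lemma 3 to $f=\eta(Y^j-Z_k)$ and $f'=\eta(Y^{j+1}-Z_k)$, with the inactive rows set to zero. Its hypothesis holds by (16). Since $\sqrt\tau\beta_k\ell\le R_k$, we obtain
$$\|Q^{j+1}-Q^j\|\le\frac{240\,\eta R_k}{\alpha_k}\|Y^{j+1}-Y^j\|\le\frac12\|Q^j-Q^{j-1}\|.$$
This proves the claim. In particular,
$$\|Y^J-Z_k\|\le 2R_k,\qquad \|Q^{\pi_k}-Z_k\|\le2R_k,\qquad \mathrm{sp}(Y_s^J-Q_s^{\pi_k})\le12J\sigma+2^{-J}R_k.\tag{17}$$

*Step 3: the regret stays in its band.* Fix a state and suppress it. Let $L'=L_k+\eta\langle\widehat Q_k-Z_k,\cdot\rangle$, and put
$$a=L'(\pi_k)-\min L'\ge0,\qquad b=L_k(\pi_k)-\min L_k\ge0.$$
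The updates give
$$r_{k+1}=(1-\eta)(r_k-b)+a+e,\qquad e=\min L'-\min L_{k+1}-\eta\beta_k\psi(\pi_k).$$
Since $L'-L_{k+1}=\eta\beta_k\psi/2$, we have $|e|\le\eta\epsilon_k$.

At an inactive state, $\pi_k$ minimizes $L_k$. Thus $b=0$ and $a\le\eta\,\mathrm{sp}(\widehat Q_k-Z_k)\le\xi/2+2\eta R_k\le\xi_k$. As $r_k\le-3\xi_k$, it follows that $r_{k+1}\le0$.

At an active state, $b\le\eta\,\mathrm{sp}(Y^J-Z_k)\le\xi_k$. Moreover, $\pi_k$ minimizes $L'-\eta\langle\widehat Q_k-Y^J,\cdot\rangle$. Lemma 1(c), Pinsker's inequality and (17) give
$$a\le\frac{\eta^2\,\mathrm{sp}(\widehat Q_k-Y^J)^2}{8\alpha_k}\le\frac{\eta^2}{2\alpha_k}\Big(\mathrm{sp}(\delta_k)^2+144J^2\sigma^2+4^{-J}R_k^2\Big)\le\frac{\eta^2\,\mathrm{sp}(\delta_k)^2}{2\alpha_k}+\eta\epsilon_k.$$
The last step uses (2), $\eta\ell J^2\sigma^2\le c_0\xi^2$, $\eta\ell\tau\le c_0$ and $4^J\ge\tau$.

In both cases $r_k-b\ge-4\xi_k$, so
$$r_{k+1}\ge-4(1-\eta)\xi_k-\eta\xi_k\ge-4\xi_{k+1}.$$
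In both cases we also have
$$(r_{k+1})_+\le(1-\eta)(r_k)_++\frac{\eta^2\,\mathrm{sp}(\delta_k)^2}{2\alpha_k}+2\eta\epsilon_k.$$
Unrolling this recursion and using (6) and (8) gives $r_{k+1}\le8\epsilon_{k+1}$. This completes the proof of (14).

*Step 4: the average cost.* We show by a second induction that
$$\sum_{j<k}w_{jk}\big(\rho(\pi_j)-\rho^*\big)+\omega D(p_k)\le58\epsilon_k\quad(k\le K),\qquad z_k\le6\lambda_k\quad(k<K).\tag{18}$$
Suppose $z_j\le6\lambda_j$ for all $j<k$. Average (13) for $\pi=\pi^*$ under $\nu^*$, and use Lemma 1(c). The left side of the first inequality in (18) is then at most
$$\nu^*(r_k)+\epsilon_k+(1-\eta)^k\nu^*(h^{\pi^*})-\sum_{j<k}w_{jk}\,\nu^*(\langle\delta_j,\pi_j-\pi^*\rangle).$$
By (14) and (9), this is at most $(8+1+1+48)\epsilon_k$.

Next let $x=\nu^*(\mathrm{TV}(p_k,\pi^*))$. Since $x^2\le\min\{1,D(p_k)/2\}$, we have $(\epsilon_k+\omega)x^2\le30\epsilon_k$, that is, $x\le\sqrt{30}\,\lambda_k$. By (3), (16) and (17), $\mathrm{TV}(\pi_{k,s},p_{k,s})\le270c_0\lambda_k$ at every state. Hence $z_k\le6\lambda_k$, which proves (18).

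Now $\epsilon_K\le1.01\epsilon$ and $\sum_{j<K}w_{jK}\ge1-\epsilon_K\ge0.74$. Thus (18) implies (10).

*Step 5: the last iterate.* By (15),
$$\rho(p_K)-\rho^*=\nu^*(G_K^{\pi^*})-\nu^{p_K}(G_K^{p_K})\le31\xi_K.$$
Also by (15), both $TU_K-U_K$ and $T_{p_K}U_K-U_K$ have span at most $31\xi_K$. Lemma 1(a) and (b) place $V^{p_K}$ and $V^*$ within span distance $62\tau\xi_K$ of $U_K$. Since $\xi_K\le1.01\xi$, this proves (11). ∎

The condition $\varsigma\le\xi$ holds whenever $\epsilon\ge2\varsigma^2/(\varsigma+\omega)$, which gives the error floor stated in the introduction. Taking $\theta=\epsilon$ bounds the average cost in expectation as well. For $\omega=0$ we have $\xi=\epsilon$, so the last iterate is $O(\epsilon)$-optimal.

## 4 Lower bounds

A *method* is any randomized procedure that submits policies adaptively and then outputs a policy $\widehat\pi$. It knows the regularizer and the problem parameters, but it learns about $c$ and $\mathsf P$ only through the critic.

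**Theorem 2.** Let $N\ge1$, $\tau\ge4$, $\sigma>0$, $0\le\varsigma\le\sigma$ and $0\le\omega\le1$. Let $h_s=\omega\psi$ on the full simplex. The following hold for every method that makes $N$ calls.

(a) There are an AMDP with one state and two actions, and a critic satisfying Assumption 2, for which
$$\mathbb E[\rho(\widehat\pi)-\rho^*]\ge\frac{\Delta^2}{16(\Delta+\omega)},\qquad \Delta=\min\Big\{1,\max\Big\{\varsigma,\frac{\sigma}{2\sqrt N}\Big\}\Big\}.$$

(b) If $\omega\log(2N+2)\le1$, there are an AMDP satisfying Assumption 1, and an unbiased critic satisfying Assumption 2, for which
$$\mathbb E[\rho(\widehat\pi)-\rho^*]\ge\tfrac14(1-2/\tau)^{N+1}-\omega\log(2N+2).$$
The AMDP has $2N+2$ actions. Its number of states is polynomial in $N$, $\tau$, $1/\sigma$ and $(1-2/\tau)^{-N}$.

The proof is in Appendix A.

Part (a) matches the error floor of Theorem 1. It also shows that error $\epsilon<1/32$ needs $\Omega(\sigma^2/(\epsilon(\epsilon+\omega)))$ calls.

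Part (b) shows that such an error needs $\Omega(\tau)$ calls when $\omega\le1/(32\log\tau)$, and $\Omega(\tau\log(1/\epsilon))$ calls when $\omega=0$. This remains true for arbitrarily small positive noise.

## 5 Critic: Consequences for sample complexity

### 5.1 Generative model

Suppose the costs are known and a transition can be sampled from any state-action pair. Following Arda and Eryilmaz (2026), we share rollouts among actions.

Let $\bar c^\pi=\langle c,\pi\rangle+h^\pi$. From each state $s$, run $\pi$ for $m$ steps and record the sum $\Sigma(s)$ of $\bar c^\pi$ along the path. For each pair $(s,a)$, draw $s'\sim\mathsf P(\cdot|s,a)$ and return $\mathcal Q(s,a)=c(s,a)+\Sigma(s')$. One call uses $|\mathcal S|(|\mathcal A|+m)$ samples.

Up to a constant, $\mathbb E\mathcal Q=Q^\pi-\mathsf PP_\pi^mV^\pi$. If $\mathrm{sp}(\bar c^\pi)\le B$ for all policies, then Lemma 1(a) and (1) show that Assumption 2 holds with
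$$\varsigma=2\tau B\,2^{-\lfloor m/\tau\rfloor},\qquad \sigma=(m+2\tau)B.\tag{19}$$

**Corollary 1.** Suppose Assumption 1 holds and $\omega\le1$. A policy with $\mathbb E[\rho(\widehat\pi)-\rho^*]\le\epsilon$ can be computed from either of the following numbers of samples, the second for $\omega>0$:
$$\text{(a)}\ \ \widetilde O\Big(\frac{|\mathcal S|(|\mathcal A|+\tau)\tau^2}{\epsilon(\epsilon+\omega)}\Big),\qquad\qquad \text{(b)}\ \ \widetilde O\Big(\frac{|\mathcal S||\mathcal A|\tau^2}{\omega\epsilon}+|\mathcal S||\mathcal A|\tau^6\Big).$$

*Proof.* For (a), combine Theorem 1 with (19), taking $B=2$ and $m=\widetilde O(\tau)$. Part (b) is proved in Appendix B. ∎

For $\omega=0$, bound (a) also holds for the last iterate with high probability. It thus removes the factor $\bar\chi^3$ from Theorem 4.9 of Arda and Eryilmaz. It does not reach the known minimax rate $|\mathcal S||\mathcal A|\tau/\epsilon^2$.

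Bound (b) improves the leading term in Corollary 2 of LWL by a factor $\tau$. It is an average-reward counterpart of the fast rate of Liu (2026) for KL regularization.

### 5.2 Markovian noise model

Suppose a critic running on a single trajectory satisfies Assumption 2 with $m$ transitions per call. Theorem 1 then gives the following.

**Corollary 2.** With $\widetilde O\big(m(\tau+\sigma^2/(\epsilon(\epsilon+\omega)))\big)$ transitions, the left side of (10) is $O(\epsilon)$ with high probability, for any $\epsilon\in(0,\frac14]$ with $\epsilon\ge2\varsigma^2/(\varsigma+\omega)$.

For ergodic AMDPs with linear features, the EVRTD critic of LWL has $m=\widetilde O(\tau^3/\bar\mu)$, where $\bar\mu$ bounds the eigenvalues of the feature covariance from below. Its bias is of the order of their approximation error $\epsilon_{\rm approx}$, plus a term that can be reduced at logarithmic cost. See the proofs of their Corollaries 3 and 4.

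For small $\epsilon$ and $\epsilon_{\rm approx}$, we therefore reach $D(p_K)=O(\epsilon+\epsilon_{\rm approx}^2/\omega^2)$ with
$$\widetilde O\Big(\frac{\tau^4}{\bar\mu}+\frac{\sigma^2\tau^3}{\omega^2\bar\mu\,\epsilon}\Big)$$
transitions. Their Corollary 4 has an additional factor $1/(1-\Gamma)\ge|\mathcal S|$ in the leading term, and an error floor of order $\epsilon_{\rm approx}/\omega$. The critic's error $\sigma^2$ is the same in both bounds and may itself depend on the size of the problem.

## 6 Conclusions

Up to logarithms, the first-order complexity of a mixing AMDP is the mixing time plus the complexity of a one-state problem with the same noise. No distribution mismatch coefficient is needed.

Three limitations remain. Our stochastic bound contains logarithmic factors, including $\log|\mathcal S|$, so the first two theorems of LWL are at least as good in their call counts when $\kappa=O(\sigma)$. The lower bound $\Omega(\tau)$ is proved only for $\omega=O(1/\log\tau)$. Finally, for $\omega>0$, the fast rate in average cost is proved for a random iterate, while the last iterate attains it in KL divergence.

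## Appendix A. Proof of Theorem 2

### A.1 Part (a)

Let the two costs be $(1+e\Delta)/2$ and $(1-e\Delta)/2$, where $e$ is a uniform random sign. For any fixed policy, the optimality gap averaged over $e$ is at least
$$\omega\log\cosh\frac{\Delta}{2\omega}\ge\frac{\Delta^2}{8(\Delta+\omega)}.$$
The left side is read as $\Delta/2$ when $\omega=0$. The inequality follows by integrating $\tanh x\ge x/(1+x)$.

If $\Delta\le\varsigma$, let the critic return zero. Otherwise $\Delta\le\sigma/(2\sqrt N)$, and we let it return $(e\Delta+\sigma X,0)$ with a fresh standard normal $X$.

In either case, the laws of the transcript under the two signs have KL divergence at most $\frac12$. They therefore share at least half of their mass. Since gaps are nonnegative, the claim follows. ∎

### A.2 Part (b)

The construction reveals one level of a chain per call. It hides small discrepancies behind rare unbiased corrections, in the manner of Arjevani et al. (2023).

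*The instance.* Put $n=N+1$, $A=2n$ and $\gamma=1-2/\tau$. Level $0$ consists of two absorbing states, forming singletons $G_0$ and $B_0$. The cost is $1$ at $B_0$ and $0$ everywhere else.

Each level $i=1,\dots,n$ consists of $m$ pairs of states. Independently in each pair, place a uniformly chosen member in $G_i$, give it a uniformly chosen *key* among the $A$ actions, and place the other member in $B_i$. Moving to a set means moving to a uniform element of it.

- From $G_i$, the key leads to $G_{i-1}$, and every other action leads to $B_{i-1}$.
- From $B_i$, every action leads to $G_{i-1}$ with probability $1/A$, and to $B_{i-1}$ otherwise.

At every state, these rules are followed with probability $\gamma$, and otherwise the chain restarts in $G_n$. Assumption 1 holds because $2\gamma^\tau<\frac12$. Playing the keys avoids $B_0$, so $\rho^*\le\omega\log A$.

*The Q-function.* Up to a constant, $V^\pi$ is the $\gamma$-discounted value function of the chain without restarts. Its values lie in $[0,\tau]$. Let $v_i$ and $v_i'$ be its averages over $G_i$ and $B_i$. Then
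$$v_i=y_i+\gamma\big(x_iv_{i-1}+(1-x_i)v'_{i-1}\big),\qquad v_i'=y_i'+\gamma\big(\tfrac1Av_{i-1}+(1-\tfrac1A)v'_{i-1}\big).$$
Here $x_i$ is the average probability of playing the key in $G_i$, and $y_i,y_i'$ are the averages of $h^\pi$ over $G_i,B_i$. Drop from $Q^\pi$ the constant contributed by restarts. Each entry at level $i\ge1$ is then $\gamma$ times the appropriate convex combination of $v_{i-1}$ and $v'_{i-1}$.

Define an ideal table $I_k(\pi)$ by making two replacements at all levels $i\ge k$. Replace $x_i$ by $1/A$, and replace both $y_i$ and $y_i'$ by the average of $h^\pi$ over the whole level. This makes $v_i=v_i'$ for $i\ge k$. Consequently, $I_k(\pi)$ depends only on $\pi$ and on the random choices at levels at most $k$.

*The ideal run.* Answer call $k$ with $I_k$. By induction, the $k$th query is independent of the choices at levels $i\ge k$. Given the query, each replaced statistic is thus an average of $m$ independent $[0,1]$-valued variables, and its replacement is its mean. If all these statistics deviate by at most $t$, the recursion gives $\mathrm{sp}(I_k-Q^\pi)\le2n(\tau+1)t$.

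Put $z=\gamma^n/(8N)$ and $t=\sigma\sqrt z/(2n(\tau+1))$, and take $m=\lceil6nN/(t^2\gamma^n)\rceil$. By Chebyshev's inequality, except with probability $\gamma^n/8$, all $N$ calls satisfy
$$\mathrm{sp}(I_k-Q^\pi)\le\sigma\sqrt z.\tag{20}$$

The output of the ideal run is independent of level $n$. It therefore plays the key there with probability $1/A$ on average. Once in the sets $B_i$, a path leaves them with probability $1/A$ per level. A path without restart thus ends in $B_0$ with probability at least $1-n/A=\frac12$. The expected stationary mass of $B_0$ is at least $\gamma^n/2$.

*The actual critic.* If (20) fails, return $Q^\pi$. Otherwise return $I_k$ with probability $1-z$, and $I_k+(Q^\pi-I_k)/z$ with probability $z$. This critic is unbiased, and its mean squared span error is at most $\sigma^2$.

The actual and ideal runs can be coupled to agree except with probability $\gamma^n/8+Nz=\gamma^n/4$. Hence $\mathbb E\rho(\widehat\pi)\ge\gamma^n/4$ on average over the instances, and so for at least one of them. ∎

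## Appendix B. Proof of Corollary 1(b)

Let $b=1/(8\sqrt\tau)$. Each step below is allowed failure probability $\epsilon$, which adds $O(\epsilon)$ to the expected error.

*Step 1: a pilot estimate.* Run Algorithm 1 with $\omega$ treated as zero and with accuracy $b/(252\tau)$. By (11), its last iterate has a value function within $b/2$ of $V^*$ in span. Averaging $\widetilde O(\tau^3)$ rollouts of this policy from each state gives $V^0$ with $\mathrm{sp}(V^0-V^*)\le b$. This step uses $\widetilde O(|\mathcal S||\mathcal A|\tau^6)$ samples.

*Step 2: shaped costs.* Estimate $\mathsf PV^0$ from $n=\widetilde O(\tau^3+\tau^2/(\omega\epsilon))$ fresh samples per pair, and call the error $e$. Since $\mathrm{sp}(V^*)\le4\tau$, Bernstein's inequality gives, for all pairs,
$$|e(s,a)|\le b,\qquad e(s,a)^2\le\widetilde O(1/n)\big(1+\mathrm{Var}_{\mathsf P(\cdot|s,a)}V^*\big).\tag{21}$$

The function $F_s(q)=\langle(c+\mathsf PV^0+e)_s,q\rangle+h_s(q)-V^0(s)$ is now known. Put $g^\pi=T_\pi V^*-TV^*\ge0$. Then $|F_s(\pi_s)-\rho^*-g^\pi(s)|\le2b$.

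Restrict the policies to the sets $\{q:F_s(q)\le\min F_s+4b\}$. The policy $\pi^*$ remains feasible. Every feasible policy satisfies $g^\pi\le1$ and $F_s(\pi_s)\in[\rho^*-2b,\rho^*+6b]$.

*Step 3: solving the shaped problem.* Apply Theorem 1 on the restricted sets, with zero cost and regularizer $F_s-\min_{s'}\min F_{s'}$. Let $\mu^\pi$ be the stationary state-action distribution of $\pi$. Up to a constant, the new objective is $\rho(\pi)+\mu^\pi(e)$.

In (19) we may now take $B=8b$, so $\sigma^2=\widetilde O(\tau)$. Hence $\widetilde O(|\mathcal S|(|\mathcal A|+\tau)\tau/(\omega\epsilon))$ samples yield a policy $\pi$ whose gap $\Delta'$ in the shaped problem has expectation $O(\epsilon)$.

*Step 4: returning to the original problem.* Let $\Delta=\rho(\pi)-\rho^*$ and $\mu^*=\mu^{\pi^*}$. By Cauchy–Schwarz,
$$\Delta\le\Delta'+(\mu^*-\mu^\pi)(e)\le\Delta'+H(\mu^\pi,\mu^*)\Big(\sqrt{\mu^\pi(e^2)}+\sqrt{\mu^*(e^2)}\Big).\tag{22}$$

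Center $V^*$. For every feasible policy, $V^*-P_\pi V^*=\bar c^\pi-\rho^*\mathbf 1-g^\pi$ has entries of size $O(1)$. Stationarity then gives
$$\mu^\pi(\mathrm{Var}_{\mathsf P}V^*)\le\nu^\pi\big((V^*)^2-(P_\pi V^*)^2\big)=O(\tau).$$
By (21), both square roots in (22) are $\widetilde O(\sqrt{\tau/n})$, and both are at most $1$.

By Lemma 1(c), $\Delta=\nu^\pi(g^\pi)\ge\omega\,\nu^\pi(\mathrm{KL}(\pi\|\pi^*))$. Run $\pi$ and $\pi^*$ from $\nu^\pi$ for $m$ steps. By the chain rule, the KL divergence between the two path laws is at most $m\Delta/\omega$. Under $\pi$, the last state-action pair has law $\mu^\pi$. Under $\pi^*$, its law is within Hellinger distance $\epsilon$ of $\mu^*$ for some $m=\widetilde O(\tau)$. Thus
$$H(\mu^\pi,\mu^*)\le\sqrt{m\Delta/\omega}+\epsilon.$$

Substituting into (22) and applying Young's inequality gives
$$\Delta\le2\Delta'+\widetilde O\big(\tau^2/(\omega n)\big)+O(\epsilon).$$
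By the choice of $n$, we have $\mathbb E\Delta=O(\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎
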